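# Learning with Unbounded and Uniformly Mixing Sampling: A Sharp Comparison with Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare an identically distributed ϕ-mixing sample with independent samples from the same distribution. Suppose that the mixing coefficients decay at some polynomial rate, however slow. Then, for every countable function class with an integrable envelope, the expected uniform deviation at sample size $m$ is at most a constant times the average of the independent deviations at sizes $1,\dots,m$. The constant depends only on the decay. The bound is attained, up to a constant, for every concave growth bound on the unnormalized independent deviations. A second bound gives the effective sample size $m/\log m$ when one fixed mixing coefficient is small and variances of sums grow at most linearly. Both bounds fail under geometric α-mixing. Error bounds follow for least squares with a convex penalty and square integrable outputs.

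## 1. Introduction and Main Results

Let $X$ be a compact metric space, let $\rho$ be a probability distribution on $Z=X\times\mathbb R$, and let $f_\rho(x)=\mathbb E(y\mid x)$. Given observations $z_i=(x_i,y_i)$, each with law $\rho$, regularized least square regression computes

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\Omega(f)\Big\}.\tag{1}$$

Chu and Sun [1] treated dependent samples with unbounded outputs when $\mathcal H$ is a reproducing kernel Hilbert space $\mathcal H_K$ and $\Omega(f)=\|f\|_K^2$. For ϕ-mixing coefficients of order $l^{-t}$, their rates deteriorate when $t<2$. They also noticed that moments beyond the second play no role under ϕ-mixing, although they do under α-mixing.

Their observation suggests that the cost of ϕ-mixing can be described without reference to tails, kernels or losses. We find such a description for the uniform deviations that control the sample error of (1) and of other empirical risk minimizers.

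**Definition 1.** Let $\mathcal M_i^j$ be the σ-algebra generated by $z_i,\dots,z_j$. With suprema over $k$, $A\in\mathcal M_1^k$ and $B\in\mathcal M_{k+l}^m$, put

$$\phi_l=\sup|P(A\mid B)-P(A)|,\qquad \alpha_l=\sup|P(A\cap B)-P(A)P(B)|.$$

This is the orientation used in [1]. Reversing the sample shows that our results also hold for the more common definition, with $|P(B\mid A)-P(B)|$.

Except in Theorem 5, $Z$ may be any measurable space. The $z_i$ always have a common law $\rho$, but stationarity is not required. We use only one condition on a class $\mathcal F$ of measurable functions.

**Integrability Hypothesis.** The envelope $\sup_{f\in\mathcal F}|f|$ is $\rho$-integrable, and every member of $\mathcal F$ is the pointwise limit of a sequence from a fixed countable subclass.

Write $\rho f=\int f\,d\rho$, let $z_1',z_2',\dots$ be independent with law $\rho$, and set

$$\Delta_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^mf(z_i)-\rho f\Big|,\qquad \Delta_k^0(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1k\sum_{i=1}^kf(z_i')-\rho f\Big|.$$

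The standard way to compare these quantities is blocking and coupling [2–4]. For a class bounded by $b$ and any block length $q$, it gives a bound of order $\Delta^0_{\lceil m/q\rceil}+b\phi_q$. This turns an independent rate $m^{-1/2}$ into $m^{-t/(2t+1)}$. Better rates are available through bracketing entropy [5], including nonsummable coefficients [6] and geometric α-mixing [7]. Bracketing bounds can, however, be much larger than $\Delta_k^0$.

Samson [8] proved concentration of bounded empirical processes around their mean when $\sum_l\phi_l^{1/2}<\infty$, which again requires $t>2$. Other results use Markov regeneration [9], geometric mixing [10], or moment equivalence on the hypothesis class [11]. We know of no earlier sharp comparison for arbitrary classes under polynomial ϕ-mixing. Our main result provides one.

**Theorem 2.** *Suppose that $\phi_l\le al^{-t}$ for some $a,t>0$. There is a constant $C$, depending only on $a$ and $t$, such that every class satisfying the integrability hypothesis obeys*

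$$\Delta_m(\mathcal F)\le\frac Cm\sum_{k=1}^m\Delta_k^0(\mathcal F).\tag{2}$$

The next theorem shows that the average in (2) cannot be improved, and that α-mixing does not suffice.

**Theorem 3.** *Fix $m\ge1$.*

*(a) Let $\omega$ be concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0<\omega(1)$. There are a stationary Markov chain with $\phi_l\le2^{-l}$ and a finite class $\mathcal F$ such that*

$$\Delta_k^0(\mathcal F)\le\frac{\omega(k)}k\quad(1\le k\le m),\qquad \Delta_m(\mathcal F)\ge\frac1{21m}\sum_{k=1}^m\frac{\omega(k)}k .$$

*(b) There are a stationary Markov chain with $\alpha_l\le2^{-l}$ and a finite class of indicators such that $\Delta_k^0\le2/k$ for $k\le m$, while $\Delta_m\ge1/2$.*

We do not know whether (2) holds under logarithmic decay. A weaker comparison needs no decay rate. Call $v\ge1$ a *variance factor* of a sequence if

$$\operatorname{Var}\sum_{j\in I}f(z_j)\le v\,|I|\operatorname{Var}_\rho f$$

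for every interval $I$ of indices and every $f\in L^2_\rho$.

**Theorem 4.** *Suppose that $\phi_\tau\le1/8$ for some integer $\tau\ge1$, and let $v$ be a variance factor. With an absolute constant $C$, every class satisfying the integrability hypothesis obeys*

$$\Delta_m(\mathcal F)\le C\Delta_k^0(\mathcal F),\qquad k=\Big\lceil\frac m{\max\{v,\ \tau\log2m\}}\Big\rceil .$$

We now return to (1). Let $\mathcal H$ be a convex set of $\rho_X$-square integrable functions, and let $\Omega:\mathcal H\to[0,\infty)$ be convex and continuous along segments. Assume that (1) has a measurable solution and that its population version has a minimizer $f_\lambda$. Put

$$g_f(z)=(f(x)-y)^2-(f_\lambda(x)-y)^2,$$

$$\mathcal D(f)=\rho g_f+\lambda\Omega(f)-\lambda\Omega(f_\lambda),\qquad \mathcal L_\delta=\{g_f:\mathcal D(f)\le\delta\}.$$

**Theorem 5.** *Suppose that $\mathbb Ey^2\le M$, that $\phi_l\le al^{-t}$ for some $a,t>0$, and that $\mathcal L_\delta$ satisfies the integrability hypothesis. Then*

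$$P\big(\|f_{\mathbf z,\lambda}-f_\lambda\|_{\rho_X}^2>\delta\big)\le\frac{C(a,t)}{\delta m}\sum_{k=1}^m\Delta_k^0(\mathcal L_\delta).\tag{3}$$

*In particular, let $K$ be a Mercer kernel with integral operator $L_K$, and take $\mathcal H=\mathcal H_K$ and $\Omega=\|\cdot\|_K^2$. If $L_K^{-r}f_\rho\in L^2_{\rho_X}$ with $0<r\le1$, and $\lambda=m^{-1/(2r+1)}$, then for each fixed $0<\eta<1$, with confidence $1-\eta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}=O\big(m^{-r/(2r+1)}\big).$$

These results have the following consequences.

(i) An independent bound $\Delta_k^0\le Ak^{-\theta}$ with $0<\theta<1$ passes to the mixing sample with only a constant loss, for every $t>0$. The threshold $t=2$ in [1] disappears, and tails enter only through the independent problem.

(ii) A bound $\Delta_k^0\le\sigma k^{-1/2}+B/k$, typical of localized classes, gives $\Delta_m\le C(\sigma m^{-1/2}+B\log(2m)/m)$. Only the second term acquires a logarithm.

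(iii) If $\sum_j\phi_{2^j}^{1/2}$ is bounded, so is $v$ (Lemma 9), and Theorem 4 gives an effective sample size of order $m/\log m$ for fixed $\tau$. Theorem 3(a) with $\omega(u)=\min\{u,1\}$ shows that no larger order works for all classes, even under geometric decay.

(iv) In Theorem 2, suppose also that $|f|\le b$ on $\mathcal F$. For an integer $1\le q\le m$ and $n=\lceil m/q\rceil$, the uniform deviation is at most $C(n^{-1}\sum_{k\le n}\Delta_k^0+bq/m)$ with confidence $1-e^{-q}$.

The proofs use two deep theorems on independent samples: the decomposition theorem of Bednorz and Martynek [12, 13] and the covering theorem of Park and Pham [14]. Section 2 shows that each observation has few later observations tied to its past, which allows us to apply the covering theorem to dependent data. Section 3 removes the dependence one scale at a time. Section 4 constructs the examples, and Section 5 completes the proofs.

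## 2. Estimates under the ϕ-Mixing Condition

For Theorems 2 and 4, monotone convergence reduces the problem to finite $\mathcal F$. Next approximate each $f$ in $L^1_\rho$ by its conditional expectation on a common finite partition. Replacing the observations by their cells increases neither the mixing coefficients nor the variance factor. We may therefore assume that $Z$ is finite, that every point has positive mass, and that $\rho f=0$ on $\mathcal F$.

Reverse the sample. It is then *admissible*, by which we mean that its terms have law $\rho$ and

$$|P(B\mid A)-P(B)|\le\phi_l$$

whenever $A$ depends on the terms up to some index $k$ and $B$ on the terms from $k+l$ onward. The numbers $\phi_l$ are now fixed. Subsequences of admissible sequences are admissible. So are concatenations of independent admissible sequences, since at most one of them crosses any given cut.

Fix $\tau$ with $\phi_\tau\le1/8$. Write $[n]=\{1,\dots,n\}$ and

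$$R_k=k\Delta_k^0(\mathcal F),\qquad Q_k(\mathcal W)=\mathbb E\sup_{w\in\mathcal W}\sum_{j\le k}|w(z_j')|.$$

By Jensen's inequality, $R_k$ is nondecreasing and $R_k/k$ is nonincreasing. The sequence $Q_k$ is nondecreasing and subadditive. In this section $C$ denotes absolute constants, and $\gamma_1,\gamma_2$ are Talagrand's chaining functionals [13].

**Lemma 6** ([12]; [13, Theorems 6.8.3 and 4.5.13]).

*(a) For every $k\ge1$ there are classes $\mathcal U\ni0$ and $\mathcal W$ with $\mathcal F\subset\mathcal U+\mathcal W$ and*

$$\sqrt k\,\gamma_2(\mathcal U,L^2_\rho)+\gamma_1(\mathcal U,L^\infty)+Q_k(\mathcal W)\le CR_k .$$

*(b) Let a centered process $(\xi_u)_{u\in\mathcal U}$ with $\xi_0=0$ satisfy, for two distances $d_1,d_2$ and all integers $q\ge1$,*

$$P\big(|\xi_u-\xi_{u'}|>\sqrt q\,d_2(u,u')+q\,d_1(u,u')\big)\le e^{-q}.$$

*Then $\mathbb E\sup_u|\xi_u|\le C(\gamma_2(\mathcal U,d_2)+\gamma_1(\mathcal U,d_1))$.*

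We take $\mathcal U$ and $\mathcal W$ finite. We also take their members centered, since subtracting means at most doubles each term in (a).

**Lemma 7** ([14, Theorem 3.1 of the arXiv version]). *There is an absolute constant $\Lambda$ with the following property. For $N\ge1$ and a finite class $\mathcal W$ with $Q_N(\mathcal W)>0$, there is a family $\mathcal G$ of multisets on $Z$ such that*

$$\sum_{G\in\mathcal G}\prod_{y\in Z}\frac{(eN\rho(y))^{G(y)}}{G(y)!}\le\frac12,$$

*and every multiset $S$ with $\sup_w\sum_yS(y)|w(y)|\ge\Lambda Q_N(\mathcal W)$ contains a member of $\mathcal G$.*

From here through Section 4, the letters $x$ and $y$ denote sequences and points in $Z$. The next lemma is a version of the Hoffmann-Jørgensen argument for ϕ-mixing sequences; compare Peligrad [15].

**Lemma 8.** *Let $x_1,\dots,x_n$ be admissible, and let $g_j$ map $Z$ into a normed space, with $\|g_j\|\le b$. Put $S(I)=\sum_{j\in I}g_j(x_j)$. Fix $c\ge0$, put $A=c+\tau b$, and call an interval good if $P(\|S(I)\|>c)\le1/8$ for each of its subintervals $I$.*

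*(a) If $(p,p']$ is good, then for every integer $q\ge0$,*

$$P\big(\|S((p,p'])\|>3qA\mid x_1,\dots,x_p\big)\le3^{-q}.$$

*(b) If $[n]$ is partitioned into $q$ good intervals, then $P(\|S([n])\|>15qA)\le e^{-q}$.*

*Proof.* Assume $A>0$, and let $p\le u\le p'$. Dropping the first $\tau-1$ terms and applying the mixing condition gives

$$P\big(\|S((u,p'])\|>A\mid x_1,\dots,x_u\big)\le1/4.$$

Consider the first $j\le p'$ with $\|S((u,j])\|>2A$. If it exists, the remaining sum has norm at most $A$ with conditional probability at least $3/4$, and then $\|S((u,p'])\|>A$. Hence such a $j$ exists with conditional probability at most $1/3$. At that time $\|S((u,j])\|\le3A$. The event in (a) requires $q$ successive stopping times of this kind, which proves (a).

By (a), the conditional expectation of $2^{\|S(I)\|/(3A)}$ on a good interval, given its past, is at most $\sum_{j\ge0}2^{j+1}3^{-j}=6$. Markov's inequality bounds the probability in (b) by $(6/32)^q\le e^{-q}$. □

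**Lemma 9.** *(a) Every admissible sequence has a variance factor $v\le C\exp(4\sum_{j\ge0}\phi_{2^j}^{1/2})$.*

*(b) If $x_1,\dots,x_n$ is admissible with variance factor $v$, and $\mathcal U\ni0$ is a finite class of centered functions, then*

$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_{j\le n}u(x_j)\Big|\le C\big(\sqrt{vn}\,\gamma_2(\mathcal U,L^2_\rho)+\tau\gamma_1(\mathcal U,L^\infty)\big).$$

*Proof.* Part (a) is Ibragimov's doubling argument [16]. Let $\sigma_j^2$ be the least variance factor common to all admissible sequences of length at most $2^j$, so that $\sigma_0=1$. Split an interval of length $n\in(2^j,2^{j+1}]$ into two equal parts and a middle gap of length $\lfloor\sqrt n\rfloor-1$ or $\lfloor\sqrt n\rfloor$. Correlations at lag $l$ are at most $2\phi_l^{1/2}$ (see [1, Lemma 5]). Thus

$$\sigma_{j+1}\le\sigma_j\big(1+\phi^{1/2}_{2^{\lfloor j/2\rfloor}}+2^{-j/4}\big),$$

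and (a) follows by multiplication.

For (b), let $u$ be centered and $q\le n$. Partition $[n]$ into $q$ intervals of length at most $2n/q$. By Chebyshev's inequality they are good with $c=4\|u\|_2\sqrt{vn/q}$. Lemma 8(b) gives

$$P\Big(\Big|\sum_ju(x_j)\Big|>60\sqrt{vnq}\,\|u\|_2+15\tau q\|u\|_\infty\Big)\le e^{-q}.$$

This is trivial for $q>n$. Apply it to differences of members of $\mathcal U$, and use Lemma 6(b). □

We now measure dependence at individual observations. Let $x_1,\dots,x_n$ be admissible, let $y\in Z^n$, and let $p<j$. Say that $j$ is *tied to* $p$ in $y$ if

$$P(x_j=y_j\mid x_1=y_1,\dots,x_p=y_p)>72\,\rho(y_j).$$

If the conditioning event has probability zero, nothing is tied to $p$. The *degree* $d_p(y)$ is the number of indices tied to $p$. For $J\subset[m]$, we write $d_p^J$ for the degree defined by the law of the subsequence $z_J$.

**Lemma 10.** *Let $p\in J\subset B\subset[m]$. For any admissible sequence $(x_j)_{j\in B}$, whose law may differ from that of $z_B$, and any integer $q\ge0$,*

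$$P\big(d_p^J(x_J)>6\tau q\ \big|\ x_j,\ j\le p\big)\le3^{-q}.$$

*Proof.* Fix values at the indices of $J$ up to $p$. We may assume that they have positive probability under $z_J$. For $j\in J$ with $j>p$, let $A_j$ be the set of values that would tie $j$ to $p$. Put $\mu=\sum_j\rho(A_j)$.

Apply Lemma 8(a) to $z_J$ with $g_j=\mathbf 1_{A_j}$. Markov's inequality permits $c=8\mu$. Given the fixed values, the expectation of $\sum_j\mathbf 1_{A_j}(z_j)$ is therefore at most $\frac92(8\mu+\tau)$. By the definition of $A_j$, it is at least $72\mu$. Hence $\mu\le\tau/8$.

Now apply Lemma 8(a) to $x$ with the same functions, taking $g_j=0$ outside $J$. We may use $c=\tau$, so that $A=2\tau$. □

**Proposition 11.** *If $x_1,\dots,x_n$ is admissible, $\mathcal W$ is finite and $s\ge1$ is an integer, then*

$$\mathbb E\sup_{w\in\mathcal W}\sum_{p:\,d_p(x)<s}|w(x_p)|\le Cs\,Q_{\lceil n/s\rceil}(\mathcal W).$$

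*Proof.* Mark each index with probability $1/(2s)$, independently of everything else. Accept $p$ if it is marked and no index tied to $p$ is marked. Given $x$, an index of degree less than $s$ is accepted with probability at least $1/(4s)$. The left side is therefore at most

$$4s\,\mathbb E\sup_w\sum_{p\text{ accepted}}|w(x_p)|.\tag{4}$$

If $p_1<\dots<p_q$ are accepted, they are all marked and no $p_{j+1}$ is tied to $p_j$. Conditioning successively on the past at $p_{q-1},\dots,p_1$ yields

$$P(p_j\text{ is accepted and }x_{p_j}=y_j\text{ for all }j\le q)\le\prod_{j\le q}\frac{36\rho(y_j)}s .\tag{5}$$

Thus the accepted observations are spread, in the terminology of [17].

Put $N=36\lceil n/s\rceil$ and $Q=Q_N(\mathcal W)$. We may assume $Q>0$. Take $\mathcal G$ from Lemma 7; it cannot contain the empty multiset. Call a set of accepted indices a *witness* if its values form a member of $\mathcal G$. By (5), the expected number of ordered $j$-tuples of disjoint witnesses is at most

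$$\Big(\sum_{G\in\mathcal G}\prod_y\frac{(36n\rho(y)/s)^{G(y)}}{G(y)!}\Big)^j\le2^{-j}.\tag{6}$$

Let $F=\sup_w|w|$ and $Z_0=\{F\ge\Lambda Q\}$. Every singleton in $Z_0$ belongs to $\mathcal G$, so $N\rho(Z_0)\le1/2$. Considering the event that exactly one of $z_1',\dots,z_N'$ lies in $Z_0$ gives $Q\ge\frac12N\rho(F\mathbf 1_{Z_0})$. The accepted observations in $Z_0$ thus contribute at most $2Q$ to the expectation in (4).

Suppose that, for some $w$, the sum over the other accepted observations is at least $2j\Lambda Q$. They can be grouped greedily into $j$ disjoint sets, each with sum in $[\Lambda Q,2\Lambda Q)$. Each set contains a witness, so by (6) this happens with probability at most $2^{-j}$. These observations contribute at most $4\Lambda Q$. Finally, $Q\le36Q_{\lceil n/s\rceil}(\mathcal W)$. □

## 3. Decoupling across Scales

In this section $\phi_l\le al^{-t}$, and constants may depend on $a$ and $t$. In particular, $\tau$ and the variance factor in Lemma 9(a) are bounded by such constants.

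For a list $\mathbf J=(J_1,\dots,J_q)$ of subsets of $[m]$, let $P_{\mathbf J}$ be the joint law of independent copies of $z_{J_1},\dots,z_{J_q}$. We call these subsequences *words* and write $|\mathbf J|$ for their total length. A *bundle* is a random pair $(\mathbf J,y)$, possibly empty, consisting of a list and values for its words. It has *mass at most* $\mu$ if there are finitely many nonzero numbers $\theta_{\mathbf J}\ge0$ with

$$\sum_{\mathbf J}\theta_{\mathbf J}\le1,\qquad\sum_{\mathbf J}\theta_{\mathbf J}|\mathbf J|\le\mu,\qquad P\big(\text{bundle}=(\mathbf J,y)\big)\le\theta_{\mathbf J}P_{\mathbf J}(y)$$

for all nonempty $(\mathbf J,y)$.

For a bundle $W$, let $W(f)$ be the sum of $f$ over its entries. Let $W^{(s)}(f)$ be the sum over the entries whose degree in their own word is less than $s$.

**Lemma 12.** *Let $W_1,\dots,W_N$ be independent bundles whose masses sum to at most an integer $k\ge1$. For finite classes $\mathcal U\ni0$ and $\mathcal W$ of centered functions,*

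$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_j\big(W_j(u)-\mathbb EW_j(u)\big)\Big|\le C\big(\sqrt k\,\gamma_2(\mathcal U,L^2_\rho)+\gamma_1(\mathcal U,L^\infty)\big),\tag{7}$$

$$\mathbb E\sup_{w\in\mathcal W}\sum_jW_j^{(s)}(|w|)\le Cs\,Q_k(\mathcal W).\tag{8}$$

*Proof.* Let $W_j'$ take the value $(\mathbf J,y)$ with probability exactly $\theta_{\mathbf J}P_{\mathbf J}(y)$, using the numbers belonging to $W_j$, and let it be empty otherwise. Independently for each $j$, we can realize $W_j$ by keeping or deleting $W_j'$ with a probability depending on its value.

Given the lists of all the $W_j'$, their concatenation is admissible. Its length $n$ satisfies $\mathbb En\le k$. Degrees in the concatenation equal degrees in the separate words, because the words are independent. Proposition 11 and $Q_n\le(1+n/k)Q_k$ give (8).

The variables $W_j'(u)$ are centered. Symmetrization, the contraction principle and desymmetrization bound the left side of (7) by $4\,\mathbb E\sup_u|\sum_jW_j'(u)|$. Apply Lemma 9(b) given the lists, and use $\mathbb E\sqrt n\le\sqrt k$. □

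The next lemma iterates the maximal coupling underlying Berbee's lemma [4]. We work backward in time. The part that is changed then has a small probability of being changed, whatever its values.

**Lemma 13.** *Let $V_1<\dots<V_n$ be intervals of $[m]$, separated by gaps of at least $g\ge1$ indices. There is a coupling of $(\xi_1,\dots,\xi_n)$, distributed as $(z_{V_1},\dots,z_{V_n})$, with independent copies $\xi_1^*,\dots,\xi_n^*$ of the individual words and an index $\beta\in\{0,\dots,n-1\}$, such that $\xi_b=\xi_b^*$ for $b>\beta$ and, for $b\ge1$,*

$$P(\beta=b\mid\xi_1,\dots,\xi_b)\le\phi_g,\qquad P(\beta=b\mid\xi_1^*,\dots,\xi_b^*)\le\phi_g .$$

*Proof.* Let $(U,\zeta)$ have the joint law $\pi$ of the first $b$ words and the next word. Let $\pi_0$ be the product of its marginals. Put $U^*=U$ on the common part $\pi\wedge\pi_0$. The two residual measures have the same $\zeta$-marginal. Couple them conditionally on $\zeta$, and call this residual event $E$. Then $(U^*,\zeta)$ has law $\pi_0$, and

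$$P(E,U=u)=P(E,U^*=u)=P(U=u)-\sum_y(\pi\wedge\pi_0)(u,y)\le\phi_gP(U=u).\tag{9}$$

Start with $U_n=(\xi_1,\dots,\xi_n)$. For $b=n-1,\dots,1$, write $U_{b+1}=(U,\zeta)$ and apply this construction with fresh randomness. Set $\xi_{b+1}^*=\zeta$, $U_b=U^*$ and $E_b=E$. Finally put $\xi_1^*=U_1$. By induction the starred words are independent.

Let $\beta$ be the largest $b$ for which $E_b$ occurs, or zero if there is none. On $\{\beta=b\}$, the later words are unchanged and the input $U$ at step $b$ is $(\xi_1,\dots,\xi_b)$. So (9) gives the first inequality. It also gives the second, because $\xi_1^*,\dots,\xi_b^*$ are generated from $U_b$ with fresh randomness. □

We now define the scales. Put $\vartheta=\min\{t,1\}/8$, fix an integer $L_0$ with $L_0^\vartheta\ge\max\{2,a2^t\}$, and let

$$L_i=\lfloor L_{i-1}^\vartheta\rfloor L_{i-1}\quad(i\ge1),\qquad s_i=L_0+6\tau\lceil8\log_3L_i\rceil\quad(i\ge0).$$

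Then

$$L_{i-1}^{1+\vartheta/2}\le L_i\le L_{i-1}^{1+\vartheta}.\tag{10}$$

The *blocks of level $i$* are the consecutive intervals of length $L_i$ in $[m]$; the last may be shorter. For $i\ge1$, the *core* $V^{(i)}$ consists of the indices whose rank within their block of level $i-1$ is at most $L_{i-1}-\lfloor\sqrt{L_{i-1}}\rfloor$. Put $V^{(0)}=[m]$.

Let $B$ be a block of level $i$. Its *test sets* are $I$, $I\cap V^{(i)}$ and $I\setminus V^{(i)}$, where $I$ ranges over the subintervals of $B$. For $x\in Z^B$, call $p$ *heavy* if $d_p^J(x_J)\ge s_i$ for some test set $J\ni p$. Let $D_{i,B}(x)$ be the initial segment of $B$ ending at the last heavy index. It is empty if no index is heavy.

There are at most $3L_i^2$ test sets. Lemma 10 and a union bound over test sets and indices $p'\ge p$ show that, for every admissible $x$,

$$P\big(p\in D_{i,B}(x)\ \big|\ x_j,\ j\le p\big)\le3L_i^3L_i^{-8}\le L_i^{-4}.\tag{11}$$

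Take independent copies $x^B$ of $z_B$, one for each block of level $i$, and define

$$T_i(f)=\sum_B\ \sum_{p\in B\setminus D_{i,B}(x^B)}f(x_p^B),\qquad\Gamma_i=\mathbb E\sup_{f\in\mathcal F}|T_i(f)-\mathbb ET_i(f)|.$$

These quantities interpolate between short independent blocks and the given sample.

**Proposition 14.** *If $i\ge1$ and $L_{i-1}<m$, then*

$$\Gamma_i\le\Gamma_{i-1}+Cs_iR_{k_i},\qquad k_i=\lceil mL_{i-1}^{-\vartheta}\rceil .$$

*Proof.* Write $L=L_i$, $h=L_{i-1}$, $g=\lfloor\sqrt h\rfloor$ and $V=V^{(i)}$.

*Step 1. Coupling.* A block $B$ of level $i$ consists of blocks $B_1,\dots,B_n$ of level $i-1$, with $n\le h^\vartheta$. Let $x$ be a copy of $z_B$, and apply Lemma 13 to the intervals $V_b=V\cap B_b$. Extend each starred word to $B_b$ independently, using the conditional law of $z_{B_b}$ given $z_{V_b}$. This produces an admissible sequence $x^*$ whose subblocks are independent copies of the $z_{B_b}$. Perform the construction independently for different $B$.

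Partition $B$ into

$$G=B\setminus V,\qquad H=V_1\cup\dots\cup V_\beta,\qquad A=V_{\beta+1}\cup\dots\cup V_n .$$

Thus $x=x^*$ on $A$. Also put

$$D=D_{i,B}(x),\qquad D^*=D_{i,B}(x^*),\qquad D_b=D_{i-1,B_b}(x^*_{B_b}),\qquad D'=\bigcup_bD_b .$$

Under this coupling, $T_i-T_{i-1}=\sum_BY_B$, where

$$Y_B(f)=\sum_{p\in B\setminus D}f(x_p)-\sum_{p\in B\setminus D'}f(x_p^*).\tag{12}$$

*Step 2. Masses.* For a random set $J\subset B$, let $x[J]$ be the bundle with the single word $x_J$. Let $x^*[J]$ be the bundle with words $x^*_{J\cap B_b}$, $b\le n$. We need the following bundles.

- The bundles $x[G]$ and $x^*[G]$ have deterministic lists. Their masses are at most $ng\le Lh^{-1/2}$.
- For $x[H]$ and $x^*[H]$, Lemma 13 allows $\theta_{\mathbf J}=\phi_g$ for each of fewer than $n$ lists. Since $n\phi_g\le a2^th^{\vartheta-t/2}\le h^{-2\vartheta}$, their masses are at most $Lh^{-2\vartheta}$.
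- Each of $x[D]$, $x[A\cap D]$ and $x^*[D^*]$ has at most $L^2$ possible nonempty index sets. A given set can occur only if its last index lies in $D$, or in $D^*$ for the third bundle. By (11) we may take $\theta_{\mathbf J}=L^{-4}$, so the masses are at most $L^{-1}$.
- By (11) at level $i-1$, each of $x^*[D_b]$ and $x^*[V\cap D_b]$ has mass at most $h^{-2}$. Within either family the bundles are independent over both $b$ and $B$.

Each family therefore consists of independent bundles, with mass at most $Lh^{-2\vartheta}$ per block $B$. Since $h<m$ and $L\ge2h$, there are at most $m/h$ blocks. The total mass of each family is at most $mh^{-\vartheta}\le k_i$.

Take the decomposition $\mathcal F\subset\mathcal U+\mathcal W$ of Lemma 6(a) at sample size $k_i$. As $Y_B$ is linear, we may treat the two classes separately.

*Step 3. The class $\mathcal U$.* Because $x=x^*$ on $A$,

$$Y_B(u)=x[G](u)-x^*[G](u)+x[H](u)-x^*[H](u)-x[D](u)+\sum_bx^*[D_b](u).$$

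Six applications of (7) give

$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_B\big(Y_B(u)-\mathbb EY_B(u)\big)\Big|\le CR_{k_i}.$$

*Step 4. The class $\mathcal W$.* In (12), the terms with $p\in A\setminus(D\cup D')$ cancel. We claim that every remaining term is an entry of degree less than $s_i$ in one of the bundles of Step 2.

First consider a remaining term $x_p$. Then $p\notin D$, so $p$ has degree less than $s_i$ in $x_J$ for every test set $J\ni p$ of $B$.

- If $p\in G$ or $p\in H$, use $x[G]$ or $x[H]$. Both index sets are test sets.
- Otherwise $p\in A\cap D_b$ for some $b$. The test set $V\cap D_b$ then lies in $A$, so $x=x^*$ on it. Use $x^*[V\cap D_b]$.

Next consider a remaining term $x_p^*$ with $p\in B_b$. Then $p\notin D_b$.

- If $p$ lies in $G$, $H$ or $D^*$, use $x^*[G]$, $x^*[H]$ or $x^*[D^*]$. The word containing $p$ is indexed by a subinterval of $B_b$, which is a test set of level $i-1$. The degree of $p$ is thus less than $s_{i-1}\le s_i$.
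- Otherwise $p\in(A\cap D)\setminus D^*$. The set $A\cap D$ is a test set of $B$ on which $x=x^*$, and $p$ is not heavy for $x^*$. Use $x[A\cap D]$.

This proves the claim. Seven applications of (8) give

$$\mathbb E\sup_{w\in\mathcal W}\Big|\sum_B\big(Y_B(w)-\mathbb EY_B(w)\big)\Big|\le2\,\mathbb E\sup_{w\in\mathcal W}\sum_B|Y_B(w)|\le Cs_iR_{k_i}.$$

Together with Step 3, this proves the proposition. □

## 4. Extremal Samples and the α-Mixing Condition

*Proof of Theorem 3(a).* Put $T=\lfloor\log_2m\rfloor$. Let $\tilde\omega$ interpolate $\omega$ linearly at $0,1,2,4,\dots,2^T$ and be constant afterward. Then $\tilde\omega\le\omega$, and concavity gives

$$\tilde\omega(u)=\sum_{i=0}^Te_i\min\{1,u2^{-i}\},\qquad e_i\ge0 .$$

Set $c_j=\sum_{i\le\min\{j,T\}}e_i$. Since $\omega(u)/u$ is nonincreasing,

$$\sum_{k=1}^m\frac{\omega(k)}k\le\sum_{j=0}^T\omega(2^j)\le\sum_{i=0}^Te_i(T-i+2)\le2\sum_{j=0}^Tc_j.\tag{13}$$

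Consider a chain on pairs $(j,u)$, with a counter $j\ge0$ and a label $u\in[N]$. With probability $1/2$ it moves to $(j+1,u)$. Otherwise it resets the counter to zero and draws a new uniform label. Its stationary law is $\rho(j,u)=2^{-j-1}/N$. Two copies can be made to coincide from their first reset, so the forward mixing coefficients are at most $2^{-l}$. The time-reversed chain satisfies Definition 1 with the same bound and has the same deviations.

Let $f_u(j,u')=c_j\mathbf 1_{\{u'=u\}}$, and let $N\to\infty$. The means $\rho f_u$ tend to zero, and $k$ independent observations have distinct labels with probability tending to one. A counter is at least $i$ with probability $2^{-i}$. Hence

$$\limsup_Nk\Delta_k^0\le\sum_{i=0}^Te_i\min\{1,k2^{-i}\}\le\omega(k).$$

Let $S$ count the indices $p\le m-T$ at which the chain starts a run with counters $0,1,\dots,T$. Then $\mathbb ES=(m-T)2^{-T-1}\ge1/4$. Any two of these events are disjoint or independent, so $\mathbb ES^2\le\mathbb ES+(\mathbb ES)^2$. It follows that $P(S>0)\ge1/5$. Such a run has a single label, and therefore

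$$\liminf_Nm\Delta_m\ge\frac15\sum_{j=0}^Tc_j .$$

By (13), the class $\{f_u/2:u\in[N]\}$ has the required properties for large $N$. □

*Proof of Theorem 3(b).* Let $Z=\{-1,1\}^N$. Let the coordinates be independent stationary symmetric two-state chains with one-step correlation $1/2$. The transition operator multiplies a Walsh function of degree $j$ by $2^{-j}$. By the Markov property, the maximal correlation at lag $l$ is $2^{-l}$. Thus $\alpha_l\le2^{-l}$, and $3$ is a variance factor.

Let $\mathcal F$ consist of the indicators of sets $A\subset Z$ with $|A|\le m$ and $\langle y,y'\rangle\ge2^{-m}N$ for all $y,y'\in A$. Their means are at most $m2^{-N}$.

As $N\to\infty$, we have $\langle z_i,z_j\rangle/N\to2^{-|i-j|}$ in probability, so the whole sample forms such a set with probability tending to one. For distinct independent observations the limit is zero. With probability tending to one, each such set then contains at most one of $z_1',\dots,z_m'$. Hence $\Delta_m\to1$ and $\Delta_k^0\to1/k$ for $k\le m$. □

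## 5. Error Bounds and Learning Rates

*Proof of Theorem 2.* Let $I$ be the first index with $L_I\ge m$.

No index is heavy at level zero, because $s_0\ge L_0$. Grouping observations by their rank within a block gives $\Gamma_0\le L_0R_m$.

At level $I$ there is a single block. By (11), the expected supremum of the discarded sum is at most $mL_I^{-4}R_1\le R_1$. Since the full sum is centered, Proposition 14 yields

$$m\Delta_m\le\Gamma_I+2R_1\le(L_0+2)R_m+C\sum_{i=1}^Is_iR_{k_i}.$$

Put $u_i=\vartheta\log L_{i-1}$. Then $s_i\le Cu_i$ and $k_i=\lceil me^{-u_i}\rceil$. By (10), the intervals $(u_i/(1+\vartheta/2),\,u_i]$, $1\le i\le I$, are disjoint. They lie in $[0,\log m]$. As $R_k$ is nondecreasing,

$$\sum_{i=1}^Is_iR_{k_i}\le C\int_0^{\log m}R_{\lceil me^{-u}\rceil}\,du=C\int_1^mR_{\lceil u\rceil}\frac{du}u\le2C\sum_{k=1}^m\frac{R_k}k .$$

Also $R_m\le\sum_{k\le m}R_k/k$, because $R_k/k$ is nonincreasing. Since $R_k/k=\Delta_k^0$, this proves (2). □

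To obtain consequence (iv), partition $[m]$ into $q$ intervals of length at most $n$. Regard $(f(z_j)-\rho f)_f$ as a vector with the supremum norm. Theorem 2 and Markov's inequality show that these intervals are good with $c=8C\sum_{k\le n}\Delta_k^0$. Now apply Lemma 8(b), whose proof does not use the finiteness of $Z$.

*Proof of Theorem 4.* Put $\sigma=\max\{v,\tau\log2m\}$. If $\sigma\ge m$, then $k=1$ and the triangle inequality suffices. Otherwise take the decomposition of Lemma 6(a) at size $k$. Since $m/k\le\sigma$, Lemma 9(b) bounds the contribution of $\mathcal U$ to $m\Delta_m$ by

$$C\big(\sqrt{vm/k}+\tau\big)R_k\le C\sigma R_k .$$

Let $s=\lceil\sigma\rceil+6\tau\lceil\log_3m\rceil$, so that $\sigma\le s\le C\sigma$. For $\mathcal W$, the indices of degree less than $s$ contribute at most $CsQ_k(\mathcal W)$, by Proposition 11. Lemma 10 gives $P(d_p(z)\ge s\mid z_p)\le1/m$, so the other indices contribute at most $Q_1(\mathcal W)$. Therefore

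$$m\Delta_m\le C\sigma R_k=C\sigma k\Delta_k^0\le2Cm\Delta_k^0 .\qquad\square$$

*Proof of Theorem 5.* For $f\in\mathcal H$ and $h=f-f_\lambda$, the function

$$u\mapsto\mathcal D(f_\lambda+uh)-u^2\|h\|^2_{\rho_X}$$

is convex on $[0,1]$ and vanishes at zero. Its right derivative there is nonnegative, because $\mathcal D\ge0$. Hence $\|f-f_\lambda\|_{\rho_X}^2\le\mathcal D(f)$.

If $\mathcal D(f_{\mathbf z,\lambda})>\delta$, some $f$ on the segment from $f_\lambda$ to $f_{\mathbf z,\lambda}$ has $\mathcal D(f)=\delta$. By convexity, its empirical objective is at most that of $f_\lambda$. Thus

$$\rho g_f-\frac1m\sum_{i=1}^mg_f(z_i)\ge\delta .$$

Markov's inequality and Theorem 2 give (3).

In the kernel case, put $\kappa^2=\sup_xK(x,x)$ and $\Phi(x)=(L_K+\lambda I)^{-1/2}K_x$. Then

$$\mathcal D(f_\lambda+h)=\|(L_K+\lambda I)^{1/2}h\|_K^2,\qquad g_{f_\lambda+h}=h(x)^2-2(y-f_\lambda(x))h(x).$$

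The integrability hypothesis holds because $\mathcal H_K$ is separable and $K$ is bounded. Moreover,

$$\|\Phi\|_K^2\le\kappa^2/\lambda,\qquad\|\mathbb E\,\Phi\otimes\Phi\|\le1,\qquad\mathbb E(y-f_\lambda(x))^2\le M,$$

where the last inequality follows by comparing $f_\lambda$ with the zero function.

By Rudelson's inequality [18] and symmetrization, the empirical second moment operator of $k$ independent copies of $\Phi$ has expected operator norm error at most $C(\sqrt{\varepsilon_k}+\varepsilon_k)$, where $\varepsilon_k=\kappa^2\log(2k)/(\lambda k)$. A variance computation handles the linear term, and we obtain

$$\Delta_k^0(\mathcal L_\delta)\le C\delta\big(\sqrt{\varepsilon_k}+\varepsilon_k\big)+2\kappa\sqrt{\frac{M\delta}{\lambda k}} .$$

The right side of (3) is therefore at most

$$C\left(\kappa\sqrt{\frac{\log2m}{\lambda m}}+\frac{\kappa^2\log^22m}{\lambda m}+\kappa\sqrt{\frac M{\lambda m\delta}}\right).$$

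For $\lambda=m^{-1/(2r+1)}$, the first two terms tend to zero. Taking $\delta$ to be a sufficiently large multiple of $\kappa^2M/(\eta^2\lambda m)$ makes the total at most $\eta$ for large $m$. Finally,

$$\|f_\lambda-f_\rho\|_{\rho_X}\le\lambda^r\|L_K^{-r}f_\rho\|_{\rho_X}$$

by [1, Proposition 11]. Both $\lambda^r$ and $\sqrt\delta$ are of order $m^{-r/(2r+1)}$. □
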